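# The least ergodic eigenstate of the β ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ground state of the tridiagonal Gaussian β ensemble has fractal dimension $D_2=1/3$, while typical bulk states have $D_2=1$. We ask whether the ground state is the least ergodic eigenstate. For fixed $\beta>0$ and $N\to\infty$, we prove that its dimension is the smallest in the spectrum if and only if $\beta\ge 10+4\sqrt6\approx19.8$. Below this threshold the smallest dimension is $(\beta-2)_+^2/(\beta^2+28\beta+4)$, and polynomially many bulk states have dimension arbitrarily close to $1/3$. We also find the exponent of the number of states with a given $D_2$ in polynomially large energy windows away from the spectral edges. As a by-product, typical states in these windows are multifractal at some order $q>1$ exactly when $\beta>2$.

## I. Introduction

Eigenstate thermalization can be demanded of most states in an energy window, or of all of them. The stronger demand is decided by rare states, which are invisible to typical fractal dimensions. The β ensemble [1] is a natural place to study such states, since for $\beta=1,2,4$ it is a Wigner–Dyson Hamiltonian written in its Krylov basis.

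Das, Ghosh and Khaymovich [2] found that at $\beta\sim\mathcal O(1)$ the ground state of this model has $D_2=1/3$, against $D_2=1$ for typical bulk states. The length $N^{1/3}$ is that of the stochastic Airy operator [3]. The same authors computed the multifractal spectrum of the deterministic limit $\beta=\infty$, leaving finite β open [4]. Breuer, Forrester and Smilansky [5] showed that the semi-infinite matrix has pure point spectrum for $\beta<2$ and singular continuous spectrum for $\beta\ge2$. Their result concerns energies of order one, where it already points to states of dimension zero when $\beta<2$. Precise bulk results are available for the characteristic polynomial [6,7], and the shape of a typical eigenvector is known for related critical Schrödinger operators [8,9]. To our knowledge, the extremal and rare eigenvectors of the finite matrix at fixed β have not been determined.

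In this work we fix β, find the smallest $D_2$ in the whole spectrum, and count the states of each dimension away from the edges. All results are at the level of exponents as $N\to\infty$.

Section II introduces the model and Sec. III states the results. They are proved in Sec. IV, with three lemmas deferred to the Appendices. We conclude in Sec. V.

## II. Model

### A. Model description

Let $J$ be the $N\times N$ symmetric tridiagonal matrix with independent entries

$$J_{n,n}=b_n\sim\mathcal N(0,2/\beta),\qquad J_{n,n+1}=a_n,\quad \sqrt\beta\,a_n\sim\chi_{n\beta}.$$

This is the Hamiltonian of [2] multiplied by $\sqrt{2/\beta}$. Its eigenvalues $E_1<\dots<E_N$ fill $[-2\sqrt N,2\sqrt N]$, and $\Psi_k$ are the normalized eigenstates. For $q>1$ we define

$$I_q(\Psi)=\sum_n|\Psi(n)|^{2q}=N^{-(q-1)D_q(\Psi)}.$$

The law is invariant under $E\to-E$, $\Psi(n)\to(-1)^n\Psi(n)$, so we may take $E\ge0$.

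### B. Turning points

A solution at energy $E$ oscillates to the right of the turning point $n_E=E^2/4$. We write

$$m_n=n-n_E,\qquad \ell_E=(1+n_E)^{1/3},\qquad \bar m_n=\max(m_n,\ell_E).$$

Here $\ell_E$ is the width of the Airy region around $n_E$. The ground state is confined to this region by the end of the chain. A bulk state can be confined to it by an atypical disorder configuration.

We consider the energy windows

$$\mathcal E=[c_1N^{\alpha/2},\,c_2N^{\alpha/2}],\qquad 0<\alpha\le1,\quad 0<c_1<c_2<2, \tag{1}$$

on which $\ell_E\asymp N^{\alpha/3}$. We put $\tau_\alpha=1-\alpha/3$. The bulk proper is $\alpha=1$.

## III. Non-ergodic states at fixed β

Throughout, $\beta>0$ is fixed, and limits are in probability as $N\to\infty$.

### A. Smallest fractal dimension

**Theorem 1.** *Let $\beta_*=10+4\sqrt6$. The ground and anti-ground states have $D_2\to1/3$, whereas*

$$\min_kD_2(\Psi_k)\to D_{\min}=\begin{cases}0,&\beta\le2,\\[2pt] \dfrac{(\beta-2)^2}{\beta^2+28\beta+4},&2\le\beta\le\beta_*,\\[6pt] 1/3,&\beta\ge\beta_*.\end{cases}$$

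For example, $D_{\min}=1/33$ at $\beta=4$.

### B. Number of states with a given dimension

**Theorem 2.** *Fix a window (1) and $D<1$. Let $\mathcal N(D)$ count the states with $E_k\in\mathcal E$ and $D_2(\Psi_k)\le D$, and set*

$$f_\alpha(D)=\frac{\alpha+D}{2}-\frac{\big(\beta(1-D)-2\tau_\alpha\big)_+^2}{16\beta\tau_\alpha}.$$

*If $D>\alpha/3$ and $f_\alpha(D)>0$, then $\ln\mathcal N(D)/\ln N\to f_\alpha(D)$. If $D<\alpha/3$ or $f_\alpha(D)<0$, then $\mathbb P(\mathcal N(D)=0)\to1$.*

In the bulk, as $D\downarrow1/3$, the exponent tends to

$$f_1(1/3)=\frac23-\frac{(\beta-2)_+^2}{24\beta}.$$

Thus about $N^{2/3}$ bulk states are as non-ergodic as the ground state for $\beta=1,2$, and about $N^{5/8}$ for $\beta=4$. This exponent vanishes at $\beta_*$. For $\beta>\beta_*$, the smallest dimension in a bulk window tends to $1+4/(3\beta)-\sqrt{32/(3\beta)}$.

The theorem also gives a tail exponent that does not depend on β. The fraction of states in $\mathcal E$ with $NI_2\ge N^x$ is $N^{-x/2+o(1)}$ whenever $0<x<\tau_\alpha\min(1,2/\beta)$.

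### C. Typical states

**Theorem 3.** *Fix a window (1), $q>1$ and $\epsilon>0$. All but a vanishing fraction of the states in $\mathcal E$ have $D_q$ within $\epsilon$ of*

$$1-\frac{\tau_\alpha}{q-1}\Big(\frac{q(\beta-2)}{2\beta}-1\Big)_+ .$$

Multifractality therefore sets in at $q=2\beta/(\beta-2)$ when $\beta>2$. Letting $\beta\to\infty$ recovers the formula of [4].

## IV. Analytical consideration

We first reduce $I_q$ to the weight of a state near its turning point. Upper bounds then follow from Prüfer variables [6,10] and spectral averaging [11]. For $\beta>2$, lower bounds use the truncated second moment method for log-correlated fields (see, e.g., [12]).

We write $X\lesssim Y$ for $X\le N^{o(1)}Y$, with a deterministic $o(1)$ that is uniform in energies and sites. Small constants $\epsilon$ and $\delta\ll\epsilon^2$ are fixed before $N\to\infty$.

### A. A priori estimates

Let $J_n$ be the top left $n\times n$ block, with ordered eigenvalues $\lambda_{n,i}$, and let $\mathcal F_n=\sigma(a_j,b_j:j\le n)$. By [1], the squared last components of the eigenvectors of $J_n$ are Dirichlet$(\beta/2,\dots,\beta/2)$ and independent of the eigenvalues. Multiplying them by $a_n^2$ therefore gives, for each $n$, independent variables $g_{n,i}\sim\chi^2_\beta/\beta$.

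Let $u=u_E$ solve the eigenvalue recursion with $u(0)=0$ and $u(1)=1$, and put $W_n=\sum_{j\le n}u(j)^2$. From $(E-J_n)u=a_nu(n+1)e_n$ we get

$$Q_n:=\frac{a_nu(n)}{u(n+1)}=\sum_i\frac{g_{n,i}}{E-\lambda_{n,i}},\qquad S_n:=\frac{W_n}{u(n+1)^2}=\sum_i\frac{g_{n,i}}{(E-\lambda_{n,i})^2}. \tag{2}$$

We also set $T_n=\sum_i(E-\lambda_{n,i})^{-2}$.

For $m_n>0$, let $\kappa_n=\sqrt{m_n}$ and $\omega_n=E/2+i\kappa_n=\sqrt n\,e^{i\theta_n}$. The Prüfer variable is

$$\zeta_n=\kappa_n^{-1/2}\big(\omega_nu(n+1)-a_nu(n)\big),\qquad \operatorname{Im}\zeta_n=\kappa_n^{1/2}u(n+1).$$

A site $j$ is *admissible* for $E$ if $m_j\ge N^\delta\ell_E$.

We use the rigidity theorem [13, Theorem 2.4]. For all $\beta,\eta>0$ there is $c>0$ such that the following holds for large $n$ and every $i$. With probability at least $1-e^{-n^c}$, the eigenvalue $\lambda_{n,i}$ lies within $n^{-1/6+\eta}\min(i,n+1-i)^{-1/3}$ of the $i/n$ quantile of the semicircle law on $[-2\sqrt n,2\sqrt n]$.

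Hence there is an integer $L=N^{o(1)}$, $L\ge\ln^2N$, such that with probability tending to one, for all $n\le N$:

* **(P1)** $\|J_n\|\le2\sqrt n+Ln^{-1/6}$, and the number of $\lambda_{n,i}$ in any interval $I$ differs from $\pi^{-1}\int_I(n-E^2/4)_+^{1/2}dE$ by at most $L$.
* **(P2)** All $g_{n,i}\le L$, and any $L$ consecutive ones sum to at least 1.
* **(P3)** For every real $E$ and every admissible $j<n$ with $n-j\le N^{-\delta/2}m_j$, we have $|\zeta_n/\zeta_j-e^{i(\theta_{j+1}+\dots+\theta_n)}|\le N^{-\delta/5}$.

For (P1), apply rigidity when $n\ge N^\eta$, bound the entries when $n<N^\eta$, and let $\eta\to0$ slowly. Property (P2) is a union bound, and (P3) is proved in Appendix B.

Let $\Omega_n\in\mathcal F_n$ be the event that (P1)–(P3) hold up to index $n$. Put $N'=N-\lfloor N^{1-\delta}\rfloor$, let $B=(N',N]$ be the last block of sites, and let $s$ be the average of $b_j$ over $B$. The event $\Omega=\Omega_N\cap\{|s|\le L|B|^{-1/2}\}$ has probability tending to one.

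For an eigenstate of energy $E$, define $w(m)=\sum_{n\le n_E+m}\Psi(n)^2$.

**Lemma 1** (Appendix A). *On Ω every eigenstate satisfies:*

(a) $w(-L^4\ell_E)\le N^{-10}$;

(b) $\Psi(n)^2\lesssim w(m_n)/\bar m_n$ *whenever* $m_n>-L^4\ell_E$;

(c) $I_q=N^{o(1)}\max_{m\ge\ell_E}w(m)^qm^{1-q}$ *for each fixed* $q>1$.

*Moreover, for any $E$ and $0<r\le1$,*

$$\operatorname{dist}(E,\operatorname{spec}J_n)\ge r\bar m_n^{-1/2}\quad\Longrightarrow\quad T_n\le CL\bar m_n/r^2. \tag{3}$$

**Lemma 2** (Appendix B). *Let $j\le j'\le N$, with $j$ admissible for $E\ge0$. Uniformly for bounded real $p$,*

$$\mathbb E\big[|\zeta_{j'}/\zeta_j|^{2p}\,\big|\,\mathcal F_j\big]=(1+o(1))\,(m_{j'}/m_j)^{p(p+1)/\beta}.$$

*Suppose $j$ is also admissible for $E'\ge0$, and $|E-E'|\min(\kappa_j(E),\kappa_j(E'))\ge N^\delta$. Then the conditional expectation of the product of the two powers factorizes up to a factor $1+o(1)$.*

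### B. Weight near the turning point

In this subsection and the next, $\mathcal E\subset[0,c_2\sqrt N]$ is any interval with $1\le|\mathcal E|\le CN^{\alpha/2}$ on which $\ell_E\asymp N^{\alpha/3}$. The estimates are uniform in $\alpha\in[0,1]$. Put $\ell=\max_{\mathcal E}\ell_E$, choose an integer $m$ with $N^{2\delta}\ell\le m\le N^{1-\delta}$, and let $R=|\mathcal E|\sqrt m$.

We cut the chain at $n=n(E)$, the multiple of $m$ with $m\le n-n_E<2m$. The weight to the left of the cut,

$$P_k=\sum_{j\le n(E_k)}\Psi_k(j)^2,$$

lies between $w(m)$ and $w(2m)$. We make a second cut at $n'=n-K$, where $K=\lceil\frac14\sqrt{n/m}\rceil\le CN^{-2\delta}m$.

The intervals on which $n(E)$ is constant are called *cells*. There are at most $2+|\mathcal E|\ell^{3/2}/m\le3N^{-\delta}R$ of them. An energy is *near* a cell if it lies within $L^2/\sqrt m$ of it. By (P1), the eigenvalues of $J_n$ and $J_{n'}$ near a cell have labels in a deterministic set. The sizes of these sets, summed over the cells, total at most $CR$.

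For an energy near a cell, using the cuts of that cell, we have $\sqrt{m/n}\,(1-o(1))\le\sin\theta_j\le\sqrt{2m/n}\,(1+o(1))$ for $n'\le j\le n$. It follows that $|\sin(\theta_{n'+1}+\dots+\theta_n)|\ge1/5$. Thus (P3) gives, on $\Omega_n$,

$$|\zeta_{n'}|\asymp|\zeta_n|,\qquad W_n-W_{n'}\le\sqrt m\,|\zeta_n|^2,\qquad\max_{j\in\{n,n'\}}u(j+1)^2\asymp|\zeta_n|^2/\sqrt m. \tag{4}$$

The quantity $G=W_n/(\kappa_n|\zeta_n|^2)$ therefore satisfies

$$c\min(S_n,S_{n'})/m\le G\le C\big(1+\min(S_n,S_{n'})/m\big). \tag{5}$$

A large $G$ signals a narrow resonance to the left of the cut. The next lemma controls these resonances.

**Lemma 3.** *For $1\le\xi<1+\beta/2$, we have $\int_{\mathcal E}\mathbb E[1_{\Omega_n}G^\xi]\,dE\le C|\mathcal E|$.*

*Proof.* Work on $\Omega_n$. Let $z=\lambda_{j,i}$ be the point of $\operatorname{spec}J_n\cup\operatorname{spec}J_{n'}$ closest to $E$, and write $\{j,j'\}=\{n,n'\}$. By (P1), $z$ is near the cell.

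At energy $z$ we have $u(j+1)=0$ and $\kappa_j|\zeta_j|^2=g_{j,i}W_j$. Hence $G(z)\le C(1+1/g_{j,i})$ by (4). Since $S_j(z)=\infty$, Eq. (5) gives $S_{j'}(z)\le CmG(z)$.

By the choice of $z$, every $\lambda\in\operatorname{spec}J_{j'}$ obeys $|z-\lambda|\le2|E-\lambda|$. So $S_{j'}(E)\le4S_{j'}(z)$, and (5) yields

$$G(E)\le C(1+1/g_{j,i}).$$

Next put $\tilde Q=Q_n-E/2$. By (2),

$$G=\frac{S_n}{\tilde Q^2+m_n}\le\frac{-\partial_E\tilde Q}{\tilde Q^2+m}.$$

The energies of the cell with a given $z$ form an interval containing at most one pole of $\tilde Q$. The integral of $G$ over it is thus at most $2\pi/\sqrt m$. Summing over the at most $CR$ labels, and using $\mathbb E\,g^{1-\xi}<\infty$, proves the claim. ∎

To the right of the cut we use an exponential tilt. For fixed $\xi\ge0$ and $n\le j\le N'$, set

$$M_j=\Big|\frac{\zeta_j}{\zeta_n}\Big|^{-2\xi}\Big(\frac{m_j}{m_n}\Big)^{-\xi(\xi-1)/\beta},\qquad Y_j=\Big|\frac{\zeta_j}{\zeta_n}\Big|^{2}\Big(\frac{m_j}{m_n}\Big)^{(2\xi-1)/\beta},$$

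and $M=M_{N'}$. Lemma 2 gives $\mathbb E[M_{j'}|\mathcal F_j]=(1+o(1))M_j$ for $j\le j'$. Let $A_E$ be the event that $N^{-\epsilon}\le Y_j\le N^\epsilon$ for all $n\le j\le N'$. We claim that

$$\mathbb E[M1_{A_E^c}|\mathcal F_n]\le N^{-\beta\epsilon^2/20}. \tag{6}$$

Indeed, Lemma 2 gives $\mathbb E[MY_j^r|\mathcal F_n]\le2N^{r^2/\beta}$. Taking $r=\pm\beta\epsilon/4$, each event $Y_j^{\pm1}>N^{\epsilon/2}$ contributes at most $2N^{-\beta\epsilon^2/16}$. Apply this at $O(\ln N)$ sites between which $m_j$ at most doubles. Between consecutive such sites, the ratios of the $Y_j$ have bounded moments of every order. They therefore exceed $N^{\epsilon/2}$ with probability smaller than any power of $N$. Cauchy–Schwarz and $\mathbb E[M^2|\mathcal F_n]\le N^C$ complete the proof of (6).

Put $v=\frac12+\frac1\beta$. On $A_E$ we have

$$M_j\le N^{\xi\epsilon}(m_j/m)^{\xi^2/\beta}. \tag{7}$$

On $A_E\cap\Omega$, summing $u(j+1)^2\le|\zeta_j|^2/\kappa_j$ and using (P3) on $B$ gives

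$$W_N-W_n\lesssim N^\epsilon\sqrt m\,|\zeta_n|^2\,(N/m)^{(v-2\xi/\beta)_+}. \tag{8}$$

### C. Upper bound in Theorem 2

Write $\|\Psi\|_B^2=\sum_{j\in B}\Psi(j)^2$.

**Lemma 4.** *For any $\mathcal F_{N'}$-measurable random function $F\ge0$,*

$$\mathbb E\Big[1_\Omega\sum_k\|\Psi_k\|_B^2\,F(E_k)\Big]\le CL\sqrt N\int\mathbb EF(E)\,dE.$$

*Proof.* The Gaussian variable $s$ has density at most $C\sqrt{|B|}$. It is independent of $J-s1_B$, on which we condition; this fixes $F$. Each branch $E_k(s)$ has derivative $\|\Psi_k\|_B^2\in(0,1]$.

Fix a value $s_0$ for which Ω holds, if there is one. For $|s|\le L|B|^{-1/2}$, a branch takes the value $E$ at most once, and only if $|E_k(s_0)-E|\le2L|B|^{-1/2}$. By (P1) there are at most $CL\sqrt{N/|B|}$ such branches. Changing variables from $s$ to $E$ on each branch gives the result. ∎

On Ω, for $E\in\mathcal E$ and $N'<j<N$, we have $|\zeta_j|^2\le C\sqrt N\,(u(j)^2+u(j+1)^2)$. Thus (P3) gives

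$$\|u\|_B^2\ge cN^{1/2-\delta}|\zeta_{N'}|^2. \tag{9}$$

Consequently

$$P_k\le\|\Psi_k\|_B^2\,X(E_k),\qquad X=CN^\delta(m/N)^{1/2}\,G\,|\zeta_n/\zeta_{N'}|^2. \tag{10}$$

Let $1\le\xi<1+\beta/2$. Then $P_k^\xi\le\|\Psi_k\|_B^2X^\xi$. Apply Lemma 4 with $F=1_{\mathcal E}1_{\Omega_n}X^\xi$, then Lemma 2 conditionally on $\mathcal F_n$, then Lemma 3. This gives

$$\mathbb E\Big[1_\Omega\sum_{E_k\in\mathcal E}P_k^\xi\Big]\lesssim N^{\xi\delta}\,|\mathcal E|\sqrt N\,(m/N)^{\xi/2-\xi(\xi-1)/\beta}. \tag{11}$$

Suppose $D_2(\Psi_k)\le D$, and put $x=1-D$. By Lemma 1(c), $w(m_0)^2\gtrsim m_0N^{-D}$ for some $m_0\ge\ell_{E_k}$. In particular $m_0\lesssim N^D$, which is impossible if $D<\alpha/3$.

Otherwise, round $\max(m_0,N^{2\delta}\ell)$ up to a power of two $m$. For small δ this $m$ is in the allowed range, and $P_k\gtrsim N^{x/2-\delta}(m/N)^{1/2}$. We use (11), sum over the $O(\ln N)$ values of $m$, and note that $N/m\le N^{\tau_\alpha}$:

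$$\mathbb E[1_\Omega\,\mathcal N(D)]\lesssim N^{\frac{1+\alpha}2-\frac{\xi x}2+\frac{\tau_\alpha\xi(\xi-1)}\beta+2\xi\delta}. \tag{12}$$

Choose $\xi=\max\big(1,\frac12+\frac{\beta x}{4\tau_\alpha}\big)$. It is smaller than $1+\beta/2$ because $x\le\tau_\alpha$. The exponent becomes $f_\alpha(D)+2\xi\delta$, and Markov's inequality gives the remaining upper bounds in Theorem 2.

### D. Lower bound for β ≤ 2

Here $f_\alpha(D)=(\alpha+D)/2$. Take $m=\lceil N^{D'}\rceil$ with $\alpha/3<D'<D$, and $\xi=1$.

We first show that $\sum_{E_k\in\mathcal E}P_k\ge cR$ on Ω. For each cell, rescale a fixed smooth bump to obtain $0\le\varphi\le1$, supported in the cell and equal to 1 on its middle half. The cell contributes at least $\sum_{j\le n}\varphi(J)_{jj}$.

Deleting the bond $a_n$ changes the resolvent by an operator of rank at most two and norm at most $2/|\operatorname{Im}z|$. The Helffer–Sjöstrand formula then gives $\sum_{j\le n}\varphi(J)_{jj}=\operatorname{Tr}\varphi(J_n)+O(1)$, with an error bound that is invariant under rescaling. By (P1), the sum over the cells is at least $cR-CLN^{-\delta}R$, as required.

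Call $E$ *bad* if $G<N^{-\epsilon}$ or $A_E$ fails. Since $M=|\zeta_n/\zeta_{N'}|^2$, Eqs. (6) and (10) together with Lemmas 3 and 4 give

$$\mathbb E\Big[1_\Omega\sum_{E_k\in\mathcal E\ \rm bad}P_k\Big]\lesssim N^\delta R\,\big(N^{-\epsilon}+N^{-\beta\epsilon^2/20}\big).$$

This is $o(R)$. As $P_k\le1$, with probability tending to one at least $cR\asymp N^{(\alpha+D')/2}$ states are not bad. For them (8) gives $W_N\lesssim N^{2\epsilon}W_n$, because $v\le2/\beta$. By Lemma 1(c) they have $D_2\le D'+4\epsilon+o(1)$. Taking $4\epsilon<D-D'$ and then $D'\uparrow D$ finishes this case.

### E. Lower bound for β > 2

We first produce many good energies. We then convert them into eigenstates by a variant of the Chebyshev–Markov–Stieltjes inequality [14], which is the case $j=0$ of the following lemma.

**Lemma 5** (Appendix C). *If $E_k<E<E_{k+1}$, $j<N$ and $(E_{k+1}-E_k)^2\,T_j(E)\le1/4$, then*

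$$\Psi_k(j+1)^2+\Psi_{k+1}(j+1)^2\ge e^{-1/4}\,u_E(j+1)^2/W_N(E).$$

Let $x=1-D<\tau_\alpha$. Choose $x'>x$ close to $x$, and $\tau\in[x',\tau_\alpha)$ close to $\min(\beta x/2,\tau_\alpha)$. Put

$$m=\lceil N^{1-\tau}\rceil,\qquad\xi=\frac12+\frac{\beta x'}{4\tau},\qquad f=\frac{1+\alpha}2-\frac{\tau\xi^2}\beta.$$

Then $f$ is arbitrarily close to $f_\alpha(D)$, so we may assume $f>0$. Also $\tau(v-2\xi/\beta)=(\tau-x')/2\ge0$. We take ε small in terms of these parameters.

*Second moment.* Let $Z=\int_{\mathcal E}M(E)1_{A_E}\,dE$. By (6), $\mathbb EZ=(1+o(1))|\mathcal E|$. Consider two energies at distance $t$.

If $t\ge N^\delta/\sqrt m$, Lemma 2 applies from the larger of the two cuts onward. It gives $\mathbb E[M(E)M(E')]=1+o(1)$.

If $t<N^\delta/\sqrt m$, then $|n_E-n_{E'}|\le m$. Let $j$ be the first site in $[\max(n(E),n(E')),N']$ at which the separation condition of Lemma 2 holds, with $j=N'$ if there is none. Then $m_j\le C\min(N^{2\delta}/t^2,N)$ for both energies. Factorize after $j$, bound one factor $M_j$ by (7), and average the other:

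$$\mathbb E\big[M(E)M(E')1_{A_E\cap A_{E'}}\big]\le CN^{\xi\epsilon}\Big(\frac{\min(N^{2\delta}/t^2,N)}m\Big)^{\xi^2/\beta}.$$

Up to a logarithm, the integral over $t$ is dominated by one of the scales $t=N^\delta/\sqrt m$ and $t=N^\delta/\sqrt N$. Hence

$$\frac{\mathbb EZ^2}{|\mathcal E|^2}\le1+o(1)+N^{\xi\epsilon+\delta+o(1)}\big(R^{-1}+N^{-f}\big)\to1,$$

and $Z/|\mathcal E|\to1$.

*Removing resonances.* Call $E$ *regular* if $T_n,T_{n'}\le N^\epsilon m$. On Ω, by (3), an irregular energy lies within $N^{-\epsilon/3}/\sqrt m$ of one of at most $CR$ eigenvalues. The expected measure of the irregular energies is therefore $o(|\mathcal E|)$. Regularity is $\mathcal F_n$-measurable, so their contribution to $\mathbb EZ$ is also $o(|\mathcal E|)$.

By (7), with probability tending to one, the regular energies at which $A_E$ holds have measure at least $c|\mathcal E|N^{-\xi\epsilon-\tau\xi^2/\beta}$. By (P1), the spectral gaps of $J$ that meet $\mathcal E$ have length at most $CL/\sqrt N$. These energies thus meet $\gtrsim N^{f-\xi\epsilon}$ gaps.

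*From energies to eigenstates.* At such an energy, (P2) and (5) give $G\lesssim N^\epsilon$. By (4) and (8), one of the cuts $j\in\{n,n'\}$ satisfies

$$u(j+1)^2/W_N\gtrsim N^{-\epsilon-(\tau-x')/2}/m.$$

Lemma 5 applies because $L^2N^{\epsilon-1}m\to0$. So an eigenstate at one end of the gap obeys the same lower bound at site $j+1$. Its turning point is within $CL$ of $n_E$. Lemma 1(b) gives $w(3m)\gtrsim N^{-\epsilon-(\tau-x')/2}$, and Lemma 1(c) gives $I_2\gtrsim N^{x'-1-2\epsilon}$.

For $2\epsilon<x'-x$, this state has $D_2\le D$. Each eigenvalue bounds at most two gaps, and at most two of the eigenvalues found lie outside $\mathcal E$. Therefore $\mathcal N(D)\gtrsim N^{f-\xi\epsilon}$, which completes the proof of Theorem 2. ∎

### F. Extremal and typical states

*Proof of Theorem 1.* For the two edge states, (P1) gives $|n_E-N|\lesssim N^{1/3}$. Lemma 1(c) then gives $D_2\to1/3$.

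For $0<D<1/3$ we have

$$f_{3D}(D)=2D-(1-D)\frac{(\beta-2)_+^2}{16\beta}. \tag{13}$$

The right side increases with $D$. For $\beta\le\beta_*$ it vanishes at $D_{\min}$, and this zero reaches $1/3$ when $(\beta-2)^2=16\beta$, that is, at $\beta=\beta_*$. If $D_{\min}<D<1/3$, Theorem 2 with α slightly below $3D$ produces states with $D_2\le D$.

Conversely, let $\beta>2$ and $0<D'<D<D_{\min}$. By Lemma 1(c), a state with $D_2\le D'$ has $\ell_E\lesssim N^{D'}$. Cover these energies by $[0,1]$ and $O(\ln N)$ dyadic intervals, all with $\alpha\le3D$.

Apply (12) with $\xi=(\beta'+2)/4$, where $\beta'=\min(\beta,\beta_*)$. Replacing β by $\beta'$ only increases the exponent. The result is increasing in α, with slope $\frac12-\frac{\beta'^2-4}{48\beta'}>0$. At $\alpha=3D$ it equals (13) evaluated at $\beta'$, plus $2\xi\delta$. This is negative for small δ. Hence, with probability tending to one, no state has $D_2\le D'$. ∎

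*Proof of Theorem 3.* Fix $\tau\in(0,\tau_\alpha)$, and take $m=\lceil N^{1-\tau}\rceil$ and $\xi=0$. By the Dirichlet law, all but a vanishing fraction of the $\asymp|\mathcal E|\sqrt N$ states in $\mathcal E$ have $\Psi_k(N)^2\ge N^{-1-\delta}$. For these states, (9) and (P3) give $\|\Psi_k\|_B^2\ge cN^{-2\delta}$.

Apply Lemma 4 with $F=1_{\mathcal E}1_{\Omega_n}1\{G>N^\epsilon\text{ or }A_E\text{ fails}\}$. By Lemma 3 and (6), only a vanishing fraction of these states has such an energy.

For the rest, $1\lesssim G\le N^\epsilon$, where the lower bound follows from (5) and Lemma 1(b). Equations (8) and (9) then give $P_k=N^{-v\tau+O(\epsilon)}$. Using a fine finite grid of τ, the monotonicity of $w$ and Lemma 1(c), we find that $\ln I_q/\ln N$ is arbitrarily close to

$$\max_{0\le\tau\le\tau_\alpha}\big[-qv\tau-(q-1)(1-\tau)\big].$$

This is the stated formula. ∎

## V. Conclusions

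At fixed β, the ground state has the smallest limiting dimension $D_2$ exactly when $\beta\ge10+4\sqrt6$. For smaller β, including the three Wigner–Dyson values, disorder confines polynomially many states near their own turning points. They coexist with typical states of dimension $D_2=1$, and they persist well beyond the spectral transition of the semi-infinite matrix at $\beta=2$.

Our results determine exponents only. The subpolynomial corrections, which decide whether such bulk states survive at $\beta=\beta_*$ itself, remain open.

## Appendix A: Eigenstate profile

We prove Lemma 1. Since $|E|\le2\ell_E^{3/2}$, (P1) shows that for $r\ge1$ at most $L+Cr^{3/2}$ eigenvalues of $J_n$ lie within $r\bar m_n^{-1/2}$ of $E$. A dyadic sum gives (3).

(a) We may assume $n_E>L^4\ell_E$. Let $n_1=\lfloor n_E-4L\ell_E\rfloor$. By (P1), $n_1<N$, and for $n\le n_1$ we have $\|J_n\|\le\|J_{n_1}\|\le E-\ell_E^{-1/2}$. Then (3) and (P2) give $S_n\le CL^2\ell_E$. Since $W_{n+1}=W_n(1+1/S_n)$, the weight grows by a factor at least $e^{cL^2}\ge N^{10}$ between $n_E-L^4\ell_E$ and $n_1$.

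(b) The claim is trivial when $\bar m_n\le2L^{10}$. By (2), it suffices to show $S_n\gtrsim\bar m_n$ when $m_n\ge-2L^4\ell_E$ and $\bar m_n\ge L^{10}$. For $L^5\le t\sqrt{\bar m_n}\le2L^5$ we have

$$n-(E-t)^2/4=m_n+Et/2-t^2/4\ge\bar m_n/2.$$

This is immediate if $m_n\ge\ell_E$, and otherwise follows from $E\ge\ell_E^{3/2}$. By (P1), at least $L$ consecutive eigenvalues of $J_n$ lie within $2L^5\bar m_n^{-1/2}$ of $E$. By (P2), $S_n\ge\bar m_n/(4L^{10})$.

(c) For the upper bound, use (a) and sum (b) over dyadic ranges of $\bar m_n$. For the lower bound, use (a) and Hölder's inequality on the at most $m+L^4\ell_E+1$ sites with $-L^4\ell_E<m_n\le m$. The error $N^{-10}$ is negligible, since both $I_q$ and the maximum are at least $N^{1-q}$. ∎

## Appendix B: Prüfer recursion

One step acts on the pair $(U,V)=(u(n),a_{n-1}u(n-1))$ by three maps in turn:

1. the shear $V\mapsto V+b_nU$;
2. the free step $(U,V)\mapsto((EU-V)/\sqrt n,\ \sqrt n\,U)$;
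3. the dilation $(U,V)\mapsto(\sqrt n\,U/a_n,\ a_nV/\sqrt n)$.

Write $\kappa=\kappa_n$, $\theta=\theta_n$, $b=b_n$, $d=a_n-n/a_n$ and $\mu=\frac14\ln(m_n/m_{n-1})$. Starting with the change of frame from $\kappa_{n-1}$ to $\kappa_n$, the maps on ζ are, in order,

$$\zeta\mapsto\zeta\cosh\mu-\bar\zeta\sinh\mu,\qquad\zeta\mapsto\zeta-\frac b{2i\kappa}(\zeta-\bar\zeta),\qquad\zeta\mapsto e^{i\theta}\zeta,$$

$$\zeta\mapsto\zeta\sqrt{1+\frac{d^2\sin^2\theta}{4\kappa^2}}-\frac d{2i\kappa}\big(\zeta\cos\theta-e^{i\theta}\bar\zeta\big).$$

At admissible sites $d$ has bounded moments of each fixed order. Moreover $\mathbb Ed=-\sin\theta/(\beta\kappa)+O(\kappa^{-2})$ and $\mathbb Ed^2=2/\beta+O(\kappa^{-1})$.

Composing the maps gives $\zeta_n=e^{i\theta}(\sigma\zeta_{n-1}+\gamma\bar\zeta_{n-1})$. The pair $(\sigma,\gamma)$ is independent of $\mathcal F_{n-1}$ and satisfies $|\sigma|^2-|\gamma|^2=1$. In every $L^r$,

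$$\sigma=1-\frac{b+d\cos\theta}{2i\kappa}+O(\kappa^{-2}),\qquad\gamma=\frac{b+de^{-i\theta}}{2i\kappa}+O(\kappa^{-2}).$$

The ratio $|\zeta_n/\zeta_{n-1}|$ and its inverse are at most $|\sigma|+|\gamma|$. This controls all Taylor remainders below.

*Proof of (P3).* For fixed $E$ and any nonzero initial value, $\ln(e^{-i\theta}\zeta_n/\zeta_{n-1})$ has conditional mean $O(\kappa^{-2})$ and conditional $L^r$ norm $O(\kappa^{-1})$. By Burkholder's inequality, its sum over at most $2N^{-\delta/2}m_j$ steps has $L^r$ norm $O(N^{-\delta/4})$.

Apply this to the initial values $1$ and $i$. The real-linear transfer map is then within $N^{-\delta/5}/2$ of the rotation, except with probability smaller than any power of $N$. Take a union bound over the sites and over an energy grid of mesh $N^{-10}$, relaxing admissibility by a factor of two.

With probability tending to one, $|b|,|d|\le\ln N$ at all the sites involved. The one-step maps are then $N$-Lipschitz in $E$. Their partial products at grid energies are bounded, so a telescoping sum extends the estimate to all $E$. ∎

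*Proof of Lemma 2.* Let $\phi=\arg\zeta_{n-1}$. Then

$$|\zeta_n/\zeta_{n-1}|^2=1+2|\gamma|^2+2\operatorname{Re}(\bar\sigma\gamma e^{-2i\phi}).$$

The conditional mean of its $p$th power is

$$1+\frac{p(p+1)}{\beta\kappa^2}+\frac1{\kappa^2}\operatorname{Re}\Big[A(\theta)e^{-2i\phi}-\frac{p(p-1)}{2\beta}(1+e^{-2i\theta})e^{-4i\phi}\Big]+O(\kappa^{-3}),$$

where $A$ is a trigonometric polynomial depending only on $p$ and β.

For two energies, the corrections to 1 add. There are also cross terms $(\kappa\kappa')^{-1}\operatorname{Re}\big[A_\pm(\theta,\theta')e^{-2i(\phi\pm\phi')}\big]$, with trigonometric polynomials $A_\pm$.

Let $Z_n$ be the product of the one or two factors $|\zeta_n|^{2p}$, and let $\hat m_n$ be the smaller $m_n$. In both cases

$$\mathbb E[Z_n/Z_{n-1}|\mathcal F_{n-1}]=1+\rho_n+\operatorname{Re}\sum_\nu c_{\nu,n}e^{-i\nu\cdot\phi}+O(\hat m_n^{-3/2}).$$

Here $\rho_n$ is the sum over the energies of $p(p+1)/(\beta m_n)$, and $\nu\cdot\phi$ runs over the phases listed above.

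Set $h_{\nu,n}=c_{\nu,n}/(1-e^{-i\nu\cdot\theta_n})$. For the phase $4\phi$, cancel the common factor $1+e^{-2i\theta}$, so that there is no singularity at the band center. Each $h_{\nu,n}$ is then a trigonometric polynomial divided by $\kappa^2\sin\theta$, $\kappa'^2\sin\theta'$ or $\kappa\kappa'\sin(\theta\pm\theta')$.

Admissibility makes the first two denominators at least $N^\delta/2$. For the others, use

$$\sin(\theta+\theta')=\frac{\kappa E'+\kappa'E}{2n}\ge|\sin(\theta-\theta')|,\qquad\sin(\theta+\theta')\sin(\theta-\theta')=\frac{E'^2-E^2}{4n}.$$

These give $\kappa\kappa'|\sin(\theta\pm\theta')|\ge|E-E'|\min(\kappa,\kappa')/2\ge N^\delta/2$.

The same formulas show that all denominators have relative increments $O(1/\hat m_n)$ in $n$. The angles have increments of the same order. Hence

$$h_{\nu,n}=O(N^{-\delta}),\qquad h_{\nu,n+1}-h_{\nu,n}=O(N^{-\delta}/\hat m_n).$$

Write $\phi_n=\arg\zeta_n$. The expansions of σ and γ also give

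$$\mathbb E\big[(Z_n/Z_{n-1})e^{-i\nu\cdot\phi_n}\big|\mathcal F_{n-1}\big]=e^{-i\nu\cdot(\phi_{n-1}+\theta_n)}+O(1/\hat m_n).$$

Therefore $\tilde Z_n=Z_n\big(1+\operatorname{Re}\sum_\nu h_{\nu,n+1}e^{-i\nu\cdot\phi_n}\big)$ obeys

$$\mathbb E[\tilde Z_n|\mathcal F_{n-1}]=\tilde Z_{n-1}\big(1+\rho_n+O(N^{-\delta}/\hat m_n+\hat m_n^{-3/2})\big).$$

The errors sum to $o(1)$, and $\tilde Z_n=(1+o(1))Z_n$. Iterating from $j$ to $j'$ proves both statements. ∎

## Appendix C: From a spectral gap to its endpoints

We prove Lemma 5. Let $\Delta=E_{k+1}-E_k$ and

$$\Gamma(z)=\langle e_{j+1},(z-J)^{-1}e_N\rangle=a_{j+1}\cdots a_{N-1}\,\frac{\det(z-J_j)}{\det(z-J)}.$$

Put $h(z)=|(z-E_k)(z-E_{k+1})\Gamma(z)|$. On the gap, the hypothesis gives $|z-\lambda_{j,i}|\ge|E-\lambda_{j,i}|/2$. The other poles contribute positively to $(\ln h)''$, so

$$(\ln h)''\ge-4T_j(E)\ge-\Delta^{-2}.$$

Thus $\ln h$ exceeds its chord by at most $1/8$. By convexity of the exponential, $h(E)$ is at most $e^{1/8}$ times the linear interpolation of the endpoint values $h(E_r)=\Delta|\Psi_r(j+1)\Psi_r(N)|$. That is,

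$$|\Gamma(E)|\le e^{1/8}\sum_{r=k,k+1}\frac{|\Psi_r(j+1)\Psi_r(N)|}{|E-E_r|}.$$

By Cauchy–Schwarz,

$$\Gamma(E)^2\le e^{1/4}\big(\Psi_k(j+1)^2+\Psi_{k+1}(j+1)^2\big)\,\|(E-J)^{-1}e_N\|^2.$$

The vector $(E-J)^{-1}e_N$ is proportional to $u_E$, which gives the claim. ∎
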